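# Centers and Constant-Factor Approximations for Diameter-Constrained Survivable Networks with Metric Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a least cost network, with cycles allowed, in which every two terminals are joined by $k$ disjoint paths of at most $D$ edges each. For metric costs, $D\ge 2$ and any $k$ smaller than the number of nodes, we give a deterministic polynomial-time algorithm whose cost is within an absolute constant factor of the optimum. The algorithm respects the hop bound exactly. Its paths are node-disjoint, although its lower bound assumes only edge-disjoint paths with at most $D$ edges on average. The analysis shows that the traditional model with a commodity for every pair of terminals has a bounded integrality gap for this problem. It rests on a structural result for $k=1$: up to a constant factor in cost, every network of diameter $D$ in a metric space can be given a center. When $D$ is even, the center is one node and the network is a tree. When $D$ is odd, the center is a clique with trees attached, and every tree can be polynomially more expensive. Our constant is very large (we show that it is below $10^8$).

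**Keywords:** Diameter Constraints, Survivable Network Design, Multicommodity Flow Models, Metric Costs, Approximation Algorithms

## 1. Introduction

Two of the most common service requirements in network design are that messages traverse few edges and that they have alternative routes. In the problem that combines them, we are given a set $V$ of $n$ nodes, a set $R\subseteq V$ of at least two terminals, a cost $c_e$ for each edge $e$ of the complete graph on $V$, and integers $D$ and $k$. We wish to find a least cost edge set, or *network*, that joins every two terminals by $k$ disjoint paths with at most $D$ edges each. We call this the Diameter-constrained Network Design problem (DND). It has an edge-disjoint version and a node-disjoint version, in which the paths are distinct and share only their endpoints. We assume throughout that the costs are *metric*: they are positive and satisfy the triangle inequality.

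Gouveia and Magnanti (2001) studied the case $k=1$ under the restriction that the network be a tree. They began with a model that has a commodity for each pair of nodes, and then replaced it by single-source models. This step uses a property of trees (Handler (1973)): a tree of diameter $D$ has a central node or a central edge. Networks with cycles need not have a center, and the service requirement itself gives no reason to exclude them. This raises three questions. How much does the restriction to trees cost? Is single sourcing valid without it? And how good is the all-pairs model?

Balakrishnan and Altinkemer (1992) and Botton, Fortz, Gouveia and Poss (2013) have given formulations and algorithms for hop-constrained networks with cycles. For general costs, strong guarantees are unlikely. Dodis and Khanna (1999) showed that for $k=1$ and $D\ge3$ a ratio of $2^{\log^{1-\varepsilon}n}$ is impossible unless NP has quasi-polynomial algorithms. The polylogarithmic guarantees of Marathe et al. (1998), Haeupler, Hershkowitz and Zuzic (2021) and Chekuri and Jain (2024) all violate the hop bound.

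For metric costs, the closest earlier results omit part of the problem. For rooted trees of bounded depth, Althaus et al. (2005) obtained a ratio of $O(\log n)$, and Kantor and Peleg (2009) a ratio that is exponential in the depth. Without hop bounds, Cheriyan and Vetta (2007) obtained a constant ratio for $k$ node-disjoint paths between all terminals. Dinitz, Elkin and Solomon (2010) and Bhore and Milenković (2025) determined worst-case tradeoffs between diameter and cost, but these do not compare a network with the optimum of the given instance. We know of no earlier constant ratio for the metric DND with arbitrary $D$, even when $k=1$.

To state our results, let $\lambda$ be the value of the all-pairs linear program for one path per pair (Table I below). Let $d_i(p)$ be the distance from $p$ to its $i$th nearest other node, and put
$$a(p)=\sum_{i=1}^k d_i(p),\qquad A=\sum_{p\in R}a(p),\qquad \Phi=k\lambda+A .$$

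**Theorem 1.1.** *Suppose that the costs are metric, $D\ge2$ and $1\le k\le n-1$.*

*(i) Any network that joins every two terminals by $k$ edge-disjoint paths with at most $kD$ edges in total costs at least $\Phi/3$.*

*(ii) A deterministic polynomial-time algorithm finds a network of cost at most $2.5\cdot10^7\,\Phi$ that joins every two terminals by $k$ node-disjoint paths with at most $D$ edges each.*

Thus both versions of the DND have a constant-factor approximation, uniformly in $n$, $D$ and $k$. Since the DND contains the metric Steiner tree problem, it has no approximation scheme unless P = NP (Bern and Plassmann (1989)).

Let $H=\lfloor D/2\rfloor$. A *centered network* consists of a clique on a set $Z\subseteq R$ and a forest on $R$ with one tree of depth at most $H$ rooted at each node of $Z$. When $D$ is even we require $|Z|=1$. A centered network has diameter at most $D$.

**Theorem 1.2.** *For metric costs and $D\ge2$, we can find in polynomial time a centered network of cost at most $(10^6+4)\lambda$. In particular, when $D$ is even, some tree on $R$ of diameter at most $D$ costs at most a constant times as much as any network that joins every two terminals by a path of at most $D$ edges.*

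Our proofs use three ideas.

First, we read a center off the all-pairs flows by asking how far each terminal can travel on about half of the hop budget.

Second, we round the resulting single-source flows without losing a hop. We choose balls greedily, as in facility location (Shmoys, Tardos and Aardal (1997)), and bound costs with moats, as in Goemans and Williamson (1995). To keep errors from accumulating over the levels, we preserve the probability of reaching each ball exactly and enlarge only its radius. This type of guarantee appears in the stochastic clustering work of Harris et al. (2019).

Third, we color the nodes and copy the centered network into each color. The bound $\Phi$ is a hop-constrained counterpart of the spanning tree and nearest neighbor bounds used by Cheriyan and Vetta.

Section 2 gives the formulation and the lower bound. Section 3 finds the center, and Section 4 attaches the terminals to it. Section 5 constructs the disjoint paths, and Section 6 draws some consequences. The Appendix proves the rounding result used in Section 4.

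## 2. Basic Formulation

Table I shows our linear program. It is the relaxation of the model MCF of Gouveia and Magnanti, without the constraint that fixes the number of edges. The variable $x_e$ is the capacity of edge $e$, and $y^{pq}_{ij}$ is the flow from $i$ to $j$ for the terminal pair $\{p,q\}$.

**Table I. The All-Pairs Model**

$$
\begin{aligned}
\lambda=\text{minimize}\quad &\sum_e c_ex_e\\
\text{subject to}\quad & y^{pq}\text{ is a unit flow from }p\text{ to }q &&\text{for all }\{p,q\}\subseteq R\\
& y^{pq}_{ij}+y^{pq}_{ji}\le x_e &&\text{for all }e=\{i,j\},\ \{p,q\}\subseteq R\\
& \sum_{\{i,j\}}(y^{pq}_{ij}+y^{pq}_{ji})\le D &&\text{for all }\{p,q\}\subseteq R\\
& x,y\ge0 .
\end{aligned}
$$

We obtain the *$k$-path model* by sending $k$ units for each pair, replacing $D$ by $kD$, and requiring $x_e\le1$. Every network in Theorem 1.1(i) gives a feasible solution of this model, so the next result proves that part of the theorem.

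**Proposition 2.1.** *Every feasible solution of the $k$-path model costs at least $\Phi/3$.*

**Proof.** Dividing the solution by $k$ gives a solution of Table I, so it costs at least $k\lambda$. The edges at a terminal $p$ have total capacity at least $k$, and each has capacity at most one. They therefore cost at least $a(p)$. Summing over $p$ counts each edge at most twice, so the solution also costs at least $A/2$. ♦

From now on, $x$ is an optimal solution of Table I. Decomposing $y^{pq}$ into paths and discarding cycles gives a random simple path $P_{pq}$ from $p$ to $q$, with polynomially many possible values, such that
$$\mathbb E|P_{pq}|\le D,\qquad \Pr[e\in P_{pq}]\le x_e .$$
Here $|P|$ is the number of edges of $P$. We let $P_{qp}$ be the reverse of $P_{pq}$.

We write $c(u,v)$ for the distance between two nodes, $c(u,S)$ for the distance from $u$ to a set $S$, and $B(v,\rho)=\{u\in V:c(u,v)\le\rho\}$. For disjoint node sets $X$ and $Y$, $x(X,Y)$ is the total capacity of the edges between them.

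## 3. Single Sourcing the Problem

### 3.1 Choosing the Center

For terminals $p,q$ and $0<s\le c(p,q)$, let $\ell_{pq}(s)$ be the number of edges that $P_{pq}$ traverses until it first reaches a node at distance at least $s$ from $p$. Among the distances from $p$ to the other nodes, let $r_p$ be the largest value $s$ for which some terminal $q$ satisfies
$$c(p,q)\ge s\quad\text{and}\quad \mathbb E\,\ell_{pq}(s)\le H+\tfrac34 .$$
The value $s=d_1(p)$ qualifies, since $H\ge1$. With $h=\lceil k/2\rceil$, put
$$\rho_p=\max\{r_p,d_h(p)\},\qquad B_p=B(p,\rho_p).$$

Scan the terminals in nondecreasing order of $\rho_p$. Add $p$ to $Z$ if $c(p,z)>4\rho_p$ for every $z$ already in $Z$. Then
$$c(p,Z)\le4\rho_p\ \text{ for }p\in R,\qquad c(z,z')>4\max\{\rho_z,\rho_{z'}\}\ \text{ for distinct }z,z'\in Z. \tag{1}$$
In particular, the balls $B_z$ with $z\in Z$ are disjoint.

**Proposition 3.1.** *If $z$ and $z'$ are distinct nodes of $Z$, and $\pi$ is the probability that $P_{zz'}$ contains an edge between $B_z$ and $B_{z'}$, then $2H+\tfrac32<D+\pi$.*

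**Proof.** Let $L$ be the position, counted from $z$, of the first edge of $P_{zz'}$ that leaves $B_z$. Define $L'$ in the same way from $z'$. We have $L=\ell_{zz'}(s)$, where $s$ is the least distance from $z$ that exceeds $\rho_z$. The maximality of $r_z$ gives $\mathbb EL>H+\frac34$, and similarly $\mathbb EL'>H+\frac34$.

The first $L$ nodes of the path lie in $B_z$ and the last $L'$ nodes lie in $B_{z'}$. Hence $L+L'\le|P_{zz'}|+1$, and equality forces an edge between the two balls. Taking expectations gives the result. ♦

### 3.2 The Situation When $D$ is Even

If $D=2H$, Proposition 3.1 would give $\pi>3/2$. Therefore $|Z|=1$, and the all-pairs flows determine a central node.

### 3.3 The Situation When $D$ is Odd

If $D=2H+1$, the set $Z$ may be large, but the linear program pays for a clique on it.

**Proposition 3.2.** *The clique on $Z$ costs at most $4\lambda$. Moreover, $a(z)\le\frac54k\,c(z,z')$ for distinct $z,z'\in Z$.*

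**Proof.** Proposition 3.1 gives $x(B_z,B_{z'})\ge\pi>1/2$. By (1), each edge between these balls costs at least $c(z,z')/2$. Different pairs of balls use different edges, which proves the first statement.

The two balls together contain at least $2(h+1)>k+1$ nodes. All of them are within $\frac54c(z,z')$ of $z$. Hence $d_k(z)\le\frac54c(z,z')$, which proves the second statement. ♦

A central edge cannot take the place of the clique.

**Proposition 3.3.** *For each fixed odd $D=2H+1\ge3$, there are arbitrarily large instances on a line, with $R=V$, in which every spanning tree of diameter at most $D$ costs $\Omega(n^{1/H^2})$ times as much as a centered network.*

**Proof.** For an integer $m\ge2$, take three groups of $m^H$ points with spacing $m^{-H-1}$, starting at $0$, $10$ and $20$. Split each group recursively into $m$ equal blocks, and join the first point of each block to the first point of its parent block. Level $i$ has at most $m^i$ edges, each shorter than $m^{-i}$. Adding a triangle on the three roots gives a centered network of cost at most $3H+40$.

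Now consider a spanning tree of diameter at most $D$ and cost $\Gamma$. Every node is within $H$ edges of a set of at most two central nodes, and some group contains no central node. Put $\theta=m^{-(H+1)/H}\le1/2$, so that the spacing is $\theta^H$.

The path from a point $p$ of this group to the center leaves the group within $H$ edges, by an edge longer than $1$. So there is a first $j\le H$ for which its $j$th edge is longer than $\theta^{H-j}$. The point $p$ is within $2\theta^{H-j+1}$ of an endpoint of that edge. The tree has at most $\Gamma\theta^{j-H}$ such edges, and each endpoint accounts for at most $5\theta^{1-j}$ points. Summing over $j$ gives $m^H\le10H\,\Gamma\,\theta^{1-H}$. Thus $\Gamma\ge m^{1/H}/(10H)$, where $n=3m^H$. ♦

## 4. Attaching the Terminals to the Center

The flows do not route the terminals to $Z$. They only carry each terminal a constant fraction of its distance from $Z$, in some direction, and they may exceed the hop bound. The following result, proved in the Appendix, shows that this suffices. We state it with individual hop bounds for use in Section 6.

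**Proposition 4.1.** *Let the costs be metric, let $\emptyset\ne Z\subseteq R$, and let $H_p\ge1$ be an integer for each $p\in R$. Let $\bar x\ge0$ be a capacity vector of cost $W$. Suppose that each terminal $p\notin Z$ has a random simple path $P_p$, starting at $p$, such that*

*(a) $P_p$ always ends at distance at least $c(p,Z)/4$ from $p$;*

*(b) $\mathbb E|P_p|\le H_p+\frac34$;*

*(c) $\Pr[e\in P_p]\le\bar x_e$ for every edge $e$.*

*Then some forest on $R$ of cost at most $10^6\,W$ has one tree rooted at each node of $Z$ and places each $p$ at depth at most $H_p$. Given the distributions explicitly, we can find it in deterministic polynomial time.*

We apply this result with $H_p=H$, starting from $\bar x=x$.

- If $\rho_p=r_p$, let $P_p$ consist of the first $\ell_{pq}(r_p)$ edges of $P_{pq}$, for the terminal $q$ in the definition of $r_p$.
- Otherwise, let $P_p$ be the edge from $p$ to its $h$th nearest other node, and add one to the capacity of that edge.

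Conditions (b) and (c) hold by construction, and (a) follows from (1). Since $a(p)\ge(k/2)\,d_h(p)$, we obtain a forest of cost at most
$$10^6(\lambda+2A/k). \tag{2}$$
Together with the clique on $Z$, it forms a centered network $N_0$.

**Proof of Theorem 1.2.** Take $k=1$. Then $\rho_p=r_p$ for every $p$, so $\bar x=x$ and the forest costs at most $10^6\lambda$. The clique is empty when $D$ is even and costs at most $4\lambda$ when $D$ is odd. Finally, any network that meets the hop bound is feasible in Table I and so costs at least $\lambda$. ♦

## 5. Survivable Networks With Diameter Constraints

We now turn $N_0$ into a network with $k$ node-disjoint paths for each pair.

**Proposition 5.1.** *We can color $V$ with the colors $0,\dots,k$ so that, if $u^j$ denotes a node of color $j$ nearest to $u$, then $\sum_{j=0}^kc(u,u^j)\le3a(u)$ for every node $u$.*

**Proof.** Color the nodes one at a time. Give each node the color whose nearest previously colored node is farthest from it, regarding an unused color as infinitely far.

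Fix $u$ and $0\le i\le k$, and put $\rho=d_i(u)$, with $d_0(u)=0$. Suppose that some node of $B(u,\rho)$, at the time it was colored, had all colors within distance $2\rho$. Then $B(u,3\rho)$ contains all colors. Otherwise, each node of $B(u,\rho)$ received a color that was absent within distance $2\rho$, so these nodes have distinct colors. In either case $B(u,3d_i(u))$ contains at least $i+1$ colors. Summing over $i$ proves the bound. ♦

For each color $j$, buy the following edges, omitting loops:

- $\{u,v^j\}$, $\{u^j,v\}$ and $\{u^j,v^j\}$ for each edge $\{u,v\}$ of $N_0$;
- $\{u,u^j\}$ for each terminal $u$.

**Proof of Theorem 1.1(ii).**

*Feasibility.* Let $p=v_0,v_1,\dots,v_\ell=q$ be a path of $N_0$ with $\ell\le D$. For each color $j$, consider the sequence
$$p,\,v_1^j,\dots,v_{\ell-1}^j,\,q\quad\text{if }\ell\ge2,\qquad\qquad p,\,q^j,\,q\quad\text{if }\ell=1 .$$
Consecutive terms are equal or are joined by a purchased edge. Keep the part from the last occurrence of $p$ to the next occurrence of $q$, and remove any cycles. The result is a path with at most $D$ edges whose internal nodes all have color $j$.

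This path is the single edge $\{p,q\}$ only if $p$ or $q$ has color $j$. So at most two of the $k+1$ paths coincide, and we retain at least $k$ node-disjoint paths.

*Cost.* By the triangle inequality and Proposition 5.1, the copies of an edge $\{u,v\}$ cost at most
$$3(k+1)c(u,v)+6a(u)+6a(v).$$
Since $d_i(v)$ is the least radius of a ball around $v$ that contains $i+1$ nodes, $d_i(v)\le d_i(u)+c(u,v)$. Hence $a(v)\le a(u)+k\,c(u,v)$, and the copies of a forest edge with child $u$ cost at most $12k\,c(u,v)+12a(u)$. Each terminal is a child at most once.

By Proposition 3.2, the copies of a clique edge cost at most $21k\,c(u,v)$. The edges $\{u,u^j\}$ cost at most $3A$. Using (2), the total is at most
$$12\cdot10^6(k\lambda+2A)+84k\lambda+15A\le2.5\cdot10^7\,\Phi .\qquad♦$$

## 6. Consequences

All statements in this section assume metric costs, $D\ge2$ and $1\le k\le n-1$.

### 6.1 The Cost of Survivability

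Let $\mathrm{OPT}_k$ be the optimal value of either version of the DND. Proposition 2.1 and Theorem 1.1 show that the $k$-path model is within a constant factor of $\mathrm{OPT}_k$. Since $\mathrm{OPT}_1=\Theta(\lambda)$, they also give
$$\mathrm{OPT}_k=\Theta\Big(k\cdot\mathrm{OPT}_1+\sum_{p\in R}\sum_{i=1}^kd_i(p)\Big),$$
with absolute constants. So node-disjointness costs only a constant factor more than edge-disjointness. Likewise, bounding every path by $D$ costs only a constant factor more than bounding the average.

### 6.2 Edge Failures

In the spirit of Gouveia and Leitner (2017), we could ask only that every two terminals remain within $D$ hops after any $k-1$ edges fail. Our network meets this requirement.

Conversely, in any network that meets it, each terminal has degree at least $k$. Repeatedly removing a short path also shows that each pair has $\lceil k/D\rceil$ edge-disjoint paths of at most $D$ edges. Such a network costs at least $\max\{A/2,\lceil k/D\rceil\lambda\}$. Our algorithm therefore has ratio $O(\min\{D,k\})$ for this problem.

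### 6.3 Terminal-Dependent Bounds

Theorem 1.1 remains true if the bound $D$ for the pair $\{p,q\}$ is replaced by $H_p+H_q+b$, for integers $H_p\ge1$ and a common $b\in\{0,1\}$. We use these bounds in Table I and use $H_p$ in the definition of $r_p$. Proposition 3.1 then reads $\frac32<b+\pi$, which is all that Section 3.2 and Proposition 3.2 need. Proposition 4.1 already allows individual bounds. Section 5 uses only that each pair's bound is at least two and is met in $N_0$.

## 7. Conclusions

With metric costs, single sourcing is valid for arbitrary networks up to a constant factor. The parity of $D$ decides the form of the center, a node or a clique. Copying a centered network into $k+1$ color classes then solves the survivable problem within a constant factor.

We have not optimized the constant and make no claim about practical performance. We leave open whether the failure model of Section 6.2 has a ratio independent of both $D$ and $k$.

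## Appendix – Proof of Proposition 4.1

We write $x$ for $\bar x$. We may assume that $H_p\le n$, since condition (b) holds for every simple path when $H_p=n$. For $p\in Z$, let $P_p$ be the path with no edges. Put $K=100$, and scale the costs so that all distances between distinct nodes exceed $K$. Let $r_{\max}$ be the least power of $K$ that is at least every distance.

We first label each ball with the depth at which the forest should come near it. We then select a family of balls and divide it into leaders and followers. The followers are served by cheap local networks, and the leaders by a randomized construction that proceeds one depth at a time.

### A.1 Labels

Let $X\subseteq V$ contain a terminal $p$. Let $\tau_p(X)$ be the number of edges of $P_p$ that precede the first edge leaving $X$, or $|P_p|$ if no edge leaves. Define
$$\delta(X)=\min_{p\in X\cap R}\big(H_p-\mathbb E\,\tau_p(X)\big).$$
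If $X\subseteq Y$ and $p$ attains the minimum for $X$, then
$$\delta(X)-\delta(Y)\ \ge\ \mathbb E[\tau_p(Y)-\tau_p(X)]\ \ge\ 0. \tag{3}$$
We abbreviate $\delta(B(v,\rho))$ to $\delta(v,\rho)$.

In this Appendix, a *ball* is a pair $Q=(v,\rho)$ with $v\in R$ and $\rho\in\{1,K,K^2,\dots,r_{\max}\}$, and $\delta(Q)=\delta(v,\rho)$. The ball is *active* if $c(v,Z)>K\rho$. By condition (a),
$$\text{if }(v,\rho)\text{ is active, the path of every terminal in }B(v,5\rho)\text{ ends outside }B(v,9\rho). \tag{4}$$
With condition (b), this gives $\delta(v,\rho)\ge\delta(v,2\rho)\ge1/4$ for an active ball.

Suppose that $(v,r)$ is active and $\rho<r$. For a terminal $p\in B(v,\rho)$, the times $\tau_p(B(v,\rho))$ and $\tau_p(B(v,r))$ are equal only if one edge of $P_p$ leaves both sets. Hence (3) and condition (c) give
$$1-\delta(v,\rho)+\delta(v,r)\ \le\ x\big(B(v,\rho),\,V\setminus B(v,r)\big). \tag{5}$$

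### A.2 Leaders and Followers

Scan the active balls in nondecreasing order of $\delta$, breaking ties in favor of smaller radii. *Select* $(v,\rho)$ unless some previously selected ball $(u,\sigma)$ has $\sigma\le\rho$ and $c(u,v)\le K\rho$. This rule has two consequences.

**(S1)** For each active ball $(v,\rho)$, some selected ball $(u,\sigma)$ has $\sigma\le\rho$, $c(u,v)\le K\rho$ and $\delta(u,\sigma)\le\delta(v,\rho)$.

**(S2)** If $(v,\rho)$ and $(u,\sigma)$ are distinct selected balls with $\sigma\le\rho$ and $c(u,v)\le K\rho$, then $\sigma<\rho$ and $\delta(u,\sigma)>\delta(v,\rho)$.

For (S2), note that $(v,\rho)$ must have been scanned first, and that equal radii would then have excluded $(u,\sigma)$.

For a selected ball $Q=(v,\rho)$, define the number of *spare hops*
$$m(Q)=\lfloor\delta(v,\rho)\rfloor-\lceil\delta(v,2\rho)\rceil-1 .$$
We say that $Q$ *shields* a selected ball $(u,\sigma)$ if
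$$\sigma<\rho\le m(Q)\,\sigma\qquad\text{and}\qquad c(u,v)\le4\rho+K\sigma .$$
In that case $c(u,v)\le5\rho$.

Scan the selected balls in nonincreasing order of radius. A ball that is shielded by a leader becomes a *follower* of one such leader. Any other ball becomes a *leader*.

**Proposition A.1.** *The radii of the leaders sum to at most $16W$.*

**Proof.** Let $Q=(v,\rho)$ be a leader, put $m^+=\max\{m(Q),1\}$, and let $p$ attain $\delta(Q)$. Consider the edges of $P_p$ from the first one that leaves $B(v,\rho)$ through the first one that leaves $B(v,2\rho)$. These exist by (4).

Each of these edges has an endpoint in $B(v,2\rho)$, and their values $\min\{c_e,\rho\}$ sum to at least $\rho$. By (3), their expected number is at most
$$\delta(v,\rho)-\delta(v,2\rho)+1<m(Q)+4\le5m^+ .$$
Those shorter than $\rho/(10m^+)$ therefore contribute at most $\rho/2$ in expectation. Let $E(Q)$ be the set of all edges that have an endpoint in $B(v,2\rho)$ and cost at least $\rho/(10m^+)$. Then
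$$\rho/2\le\sum_{e\in E(Q)}x_e\min\{c_e,\rho\}. \tag{6}$$

Fix an edge $e$ and one of its endpoints $w$. Consider the leaders with $e\in E(Q)$ and $w\in B(v,2\rho)$. By (S2), there is at most one of each radius. Those with $\rho\le10c_e$ have values $\min\{c_e,\rho\}$ that sum to at most $3c_e$.

At most one has $\rho>10c_e$. Indeed, suppose that $Q=(v,\rho)$ and $(u,\sigma)$ are two of them, with $10c_e<\sigma<\rho$. Then $m(Q)\ge\rho/(10c_e)>\rho/\sigma$ and $c(u,v)\le4\rho$. So $Q$ shields a leader, which is impossible.

Summing (6) over the leaders thus charges each edge at most $8c_ex_e$. ♦

### A.3 Serving the Followers

Let $Q=(v,\rho)$ be a leader with followers. Scan its followers $(u,\sigma)$ in nondecreasing order of radius, and put $u$ into a set $U_Q$ unless $B(u,\sigma)$ already meets $U_Q$. Then:

- $U_Q\subseteq B(v,5\rho)$, and $U_Q$ meets $B(u,\sigma)$ for every follower $(u,\sigma)$;
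- the distance between two nodes of $U_Q$ exceeds the radii of both followers that supplied them, and hence exceeds $\rho/m(Q)$.

We also need the following property:
$$\text{for every leader }(v',\rho')\text{ with }\rho'<\rho,\text{ at most one node of }U_Q\text{ lies in }B(v',30\rho'). \tag{7}$$
To prove it, let such a node be supplied by the follower $(u,\sigma)$. Property (S2) excludes $\sigma=\rho'$. If $\sigma<\rho'$, then $m(Q)\rho'\ge\rho$ and $c(v',v)\le4\rho+31\rho'$, so $Q$ would shield a leader. Hence $\sigma\ge K\rho'$. Two such nodes would be more than $100\rho'$ apart, which is impossible in $B(v',30\rho')$.

Let $\mathrm{mst}(U)$ denote the cost of a minimum spanning tree on $U$.

**Proposition A.2.** *$\sum_Q\mathrm{mst}(U_Q)\le1956\,W$, where the sum is over the leaders with followers.*

**Proof.** For $0<r\le4\rho$, join two nodes of $U_Q$ if their distance is at most $3r$. For each resulting component $C$, call the pair $(r,C)$ a *moat* of $Q$, and associate with it the set
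$$M=\{w\in V:c(w,C)\le r\}\subseteq B(v,9\rho).$$
By (4), $x(M,V\setminus M)\ge1$.

We measure a family of moats by integrating their number over $r$. By Kruskal's algorithm, $\mathrm{mst}(U_Q)$ is the integral, over all distance thresholds, of the number of components minus one. Since $U_Q$ has diameter at most $10\rho$, this is at most three times the measure of the moats of $Q$.

*Nesting the leaders.* The *guard* of a leader $Q=(v,\rho)$ is $G(Q)=B(v,10\rho)$. By (S2), leaders of equal radius have disjoint guards. Say that a leader $Q'=(v',\rho')$ is *under* $Q$ if $\rho'<\rho$ and $G(Q')$ meets $B(v,9\rho)$. In that case $G(Q')\subseteq G(Q)$.

If $Q'$ is under some leader, call it a *child* of the one of least radius, which is unique. If $Q'$ is under $Q$ but is not its child, then the parent of $Q'$ is also under $Q$. Repeating this step shows that the guard of any leader under $Q$ lies in the guard of a child of $Q$.

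*Discarded moats.* Discard a moat of $Q$ if its set $M$ contains some, but not all, of the guard of a child $(v',\rho')$ of $Q$. This requires $|c(v',C)-r|\le10\rho'$.

- If $r\ge20\rho'$, then $c(v',C)\le3r/2$, so $C$ contains every node of $U_Q$ nearest to $v'$. Thus $C$ is determined by $r$, and $|c(v',U_Q)-r|\le10\rho'$.
- If $r<20\rho'$, then $C$ meets $B(v',30\rho')$, and by (7) it is again determined by $r$.

Each child therefore causes us to discard measure at most $40\rho'$. By Proposition A.1, the total discarded measure is at most $640W$.

*Retained moats.* Fix an edge $e$, with its endpoints ordered as $(w,w')$, and consider the retained moats with $w\in M$ and $w'\notin M$. For a given leader $Q$, the component $C$ contains every node of $U_Q$ nearest to $w$, and
$$c(w,U_Q)\le r<c(w,U_Q)+c_e .$$
So these moats of $Q$ have measure at most $\min\{c_e,4\rho\}$.

Every leader that has such a moat satisfies $w\in B(v,9\rho)$, so there is at most one of each radius. At most one of them has $\rho\ge c_e$. Otherwise the smaller of two such leaders would be under the larger, and its guard would contain both $w$ and $w'$. The moat of the larger would then have been discarded.

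The measure for $(w,w')$ is thus at most $c_e+4c_eK/(K-1)\le6c_e$. Since every moat is crossed by capacity at least one, the retained moats have total measure at most $12W$. Finally, $3(640+12)=1956$. ♦

Take a path through $U_Q$ of cost $L\le2\,\mathrm{mst}(U_Q)$. Cut it into $\lceil|U_Q|/m(Q)\rceil$ blocks of at most $m(Q)$ consecutive nodes, and join $v$ to the first node of each block. In the resulting *local network*, every node of $U_Q$ is within $m(Q)$ edges of $v$.

The separation of $U_Q$ gives $(|U_Q|-1)\rho/m(Q)\le L$. The local network therefore costs at most $6L+5\rho$. All the local networks together cost at most
$$(12\cdot1956+5\cdot16)W=23{,}552\,W. \tag{8}$$

### A.4 Building the Levels

Define the *territory* $T(Q)$ of a selected ball $Q=(v,\rho)$ recursively. It is the union of $B(v,\rho)$ and the territories of all selected balls $(u,\sigma)$ such that $\sigma<\rho$ and $B(u,\sigma)$ meets $B(v,\rho)$. By induction, $T(Q)\subseteq B(v,2\rho)$.

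A *scenario* is a point of $[0,1)$, with the uniform probability. In each scenario we build sets $Z=S_0\subseteq S_1\subseteq\cdots\subseteq R$ and buy edges so that every node of $S_t$ is within $t$ purchased edges of $Z$. To *attach* a terminal at step $t$ is to put it into $S_t$ and buy the edge to its nearest node of $S_{t-1}$. A scenario *hits* $Q$ if its current set meets $T(Q)$.

For a ball $Q$, define
$$F_t(Q)=\min\big\{1,\ \max\{0,\ 4(t-\delta(Q))+1\}\big\}.$$
This is zero for $t\le\delta(Q)-1/4$ and one for $t\ge\delta(Q)$. We will maintain the invariant
$$\Pr[S_t\text{ meets }T(Q)]\ge F_t(Q)\qquad\text{for every selected ball }Q. \tag{9}$$
It holds for $t=0$, since active balls have $\delta\ge1/4$. By (S1), it implies
$$\Pr[c(v,S_t)\le(K+2)r]\ge F_t(v,r)\qquad\text{for every ball }(v,r), \tag{10}$$
where the probability is one if the ball is inactive.

At step $t=1,\dots,\max_pH_p$, start with $S_t=S_{t-1}$. Let $\Omega(v,r)$ be the set of scenarios in which $c(v,S_{t-1})\le(K+2)r$. Perform the following three operations in order.

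**Operation 1 (followers).** Consider each leader $Q=(v,\rho)$ with followers. If $t=\lceil\delta(v,2\rho)\rceil+1$, attach $v$ and buy the local network of $Q$ in every scenario. If $t=\lfloor\delta(Q)\rfloor$, put $U_Q$ into $S_t$. The definition of $m(Q)$ ensures that these nodes are within $t$ edges of $Z$.

**Operation 2 (nearby scenarios).** For each leader $Q=(v,\rho)$ with $|t-\delta(Q)|<1$, attach $v$ in every scenario of $\Omega(v,K\rho)$.

**Operation 3 (tickets).** Run the rounds $r=K,K^2,\dots,r_{\max}$ in this order. In round $r$, a node $z\in V$ has a *ticket* if the set $X=B(z,r/(2K))$ contains a terminal and $|t-\delta(X)|<1$. The *mass* of the ticket is
$$4\sum\{x_e:\ e\text{ is incident to }z,\ c_e\ge r/(2K)\}.$$
Process the tickets one at a time, as follows.

- The *chain* of the ticket consists of the leaders $(v,\rho)$ with $\rho\le r$ and $z\in B(v,\rho)$. They have distinct radii and nested territories. If the chain is empty, skip the ticket. Otherwise let $u$ be the center of its smallest ball.
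- A scenario is *allowed* if $c(z,S_{t-1})\le(K+3)r$. Order the allowed scenarios by the number of chain balls that they do not yet hit, largest number first.
- Attach $u$ in an initial segment of this order whose measure equals the mass, or in all allowed scenarios if their measure is smaller.

Because the territories are nested, the scenarios that miss any given chain ball precede those that hit it. Attaching $u$ hits every ball of the chain.

**Proposition A.3.** *Invariant (9) holds after every step.*

**Proof.** Suppose first that $Q'$ is a follower of $Q$. By (S2), $\delta(Q')>\delta(Q)$. If $F_t(Q')>0$, then $t\ge\lfloor\delta(Q)\rfloor$, so Operation 1 has put $U_Q$ into $S_t$. Every scenario then hits $Q'$.

Now let $Q=(v,\rho)$ be a leader. If $t\le\delta(Q)-1$, then $F_t(Q)=0$. If $t\ge\delta(Q)+1$, then $F_{t-1}(Q)=1$ and the previous step suffices. So assume that $|t-\delta(Q)|<1$.

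Call a round $r\ge K\rho$ *saturated* if, when it ends, every scenario of $\Omega(v,r)$ hits $Q$. Operation 2 makes round $K\rho$ saturated. Let $r$ be the last saturated round. By (10) for step $t-1$, we are done if $(v,r)$ is inactive or if $F_{t-1}(v,r)\ge F_t(Q)$. Assume neither, so that in particular $r<r_{\max}$.

Since $F_t(Q)>F_{t-1}(v,r)$, we have $\delta(Q)-1<t<\delta(v,r)+1$. For each $z\in B(v,\rho)$,
$$B(v,\rho)\subseteq B(z,r/2)\subseteq B(v,r).$$
By monotonicity of $\delta$, each such $z$ has a ticket in round $Kr$, and $Q$ is in its chain. Every edge from $B(v,\rho)$ to the outside of $B(v,r)$ costs more than $r/2$. By (5), these tickets have total mass at least
$$4\big(1-\delta(Q)+\delta(v,r)\big)\ \ge\ F_t(Q)-F_{t-1}(v,r).$$

Every scenario of $\Omega(v,Kr)$ is allowed for these tickets. Round $Kr$ is not saturated, so some of those scenarios still miss $Q$ when it ends. The ordering rule therefore spends the whole mass of each of these tickets on scenarios that missed $Q$ until that moment. These scenarios are distinct for distinct tickets, and they lie outside $\Omega(v,r)$.

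Adding their measure to $\Pr[\Omega(v,r)]\ge F_{t-1}(v,r)$ proves (9). ♦

For a terminal $p\notin Z$, the ball $(p,1)$ is active and selected. Its territory is $\{p\}$ and its label is $H_p$. By (9), $p\in S_{H_p}$ with probability one.

### A.5 Cost and Running Time

In Operation 1, $t-1\ge\delta(v,2\rho)\ge\delta(v,K\rho)$ when $v$ is attached. By (10), the attachment costs at most $(K+2)K\rho$. Operation 2 has the same bound and applies to each leader in at most two steps. By Proposition A.1, these attachments cost at most
$$3(K+2)K\cdot16W=489{,}600\,W .$$

An attachment made by a ticket in round $r$ costs at most $(K+4)r$, and each pair $(z,r)$ has a ticket in at most two steps. An edge $e$ contributes to the tickets of its two endpoints only in rounds $r\le2Kc_e$. The expected cost of all tickets is therefore at most
$$2\cdot2\cdot4\,(K+4)\cdot2K\cdot\frac K{K-1}\,W<340{,}000\,W .$$
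Adding (8), the expected total cost is less than $10^6W$.

There are polynomially many balls, steps and tickets. We store the scenarios as a list of intervals of positive length, on each of which all decisions agree. Each ticket splits at most one interval, and the interval lengths are obtained by adding and subtracting ticket masses. The list therefore has polynomial size.

Choose its cheapest interval. The purchased edges join only terminals, and they place each $p$ within $H_p$ edges of $Z$. A breadth-first forest grown from $Z$ in these edges has the required depths and costs at most $10^6W$. This proves Proposition 4.1. ♦
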